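# How Much Can Lotteries Add? Screening with Non-Convex Costs and Type-Dependent Participation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller with an arbitrary lower semi-continuous cost function screens a buyer whose utility is affine in a scalar type and who may instead choose from an outside menu. Types have a continuous positive density on a compact interval. I study the ratio between the profit from optimal lotteries and the profit from the best deterministic tariff, in the worst case over costs and outside menus. When virtual values and virtual costs are both non-decreasing, I find this ratio exactly. It equals $4/3$ for uniform types, is at most $e^{1/e}$ for log-concave densities, and never exceeds $2$. These constants are sharp. Without regularity, I determine the ratio up to universal constants, in terms of how often a price increase can halve demand and double revenue. It can then be arbitrarily large, even under a monotone hazard rate.

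**KEYWORDS.** Stochastic contracts, type-dependent participation constraints, non-convex costs, nonlinear pricing, opaque goods.

## 1. INTRODUCTION

In the basic screening model, a seller who faces a risk-neutral buyer has no use for lotteries (Riley and Zeckhauser, 1983). Strausz (2006) shows more generally that randomization is useless when the optimal deterministic contract involves no bunching and outside options do not depend on type. Type-dependent outside options, studied by Lewis and Sappington (1989) and Jullien (2000), change matters. Where participation binds on an interval of types, these types receive the quantities they would have bought elsewhere. If costs are not convex, a lottery may be the cheapest way to supply those quantities.

This possibility is implicit in Martimort and Stole (2022), who characterize the solutions of a control problem with a discontinuous surplus and a participation constraint. Their theorem asks for a first-order condition on the concave envelope of the surplus. It also asks that the envelope touch the surplus along the solution. When the second requirement cannot be met, the envelope stands for a lottery, and the program may promise more than any tariff delivers. Section 3.1 shows that this happens in their own model of digital goods. How large can the discrepancy be?

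I answer for a buyer whose utility is affine in a scalar type, with arbitrary costs and an arbitrary outside menu, when the seller is free to let the buyer go. First, for distributions that are regular in the sense of Myerson and Satterthwaite (1983), I compute exactly the share of the lottery profit that a tariff can guarantee. The share is $3/4$ for uniform types, at least $e^{-1/e}\approx 0.69$ for log-concave densities, and at least $1/2$ throughout the regular class. Second, for any continuous positive density, I determine the share up to universal constants.

That lotteries can help is known. Fay and Xie (2008), Anderson and Celik (2020), Balestrieri, Izmalkov and Leão (2021) and Loertscher and Muir (2024) study them in models of horizontal differentiation. Augias and Uhe (2025) analyze linear screening problems in which the outside option is a menu. Gonczarowski, Immorlica, Li and Lucier (2021) show that lotteries help when the outside option is privately known. They also prove that a posted price is optimal when the outside option is concave in the buyer's value, whereas a menu makes it convex. Ho (2026) gives a condition under which a posted price is a best response to rival menus.

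These papers describe optimal mechanisms or identify cases in which the gain is zero. Bounds on the gain are available in multidimensional models: it is at most a factor of four for a unit-demand buyer with independent values (Chawla, Malec and Sivan, 2015), and unbounded with correlated values (Briest, Chawla, Kleinberg and Weinberg, 2015). I know of no earlier bound that covers all costs and outside menus in the one-dimensional model.

The proofs borrow several devices. Generalized virtual values, and the treatment of exclusion as imitation of the outside option, come from Jullien (2000). Optimization quantity by quantity goes back to Goldman, Leland and Sibley (1984), Wilson (1993) and Nöldeke and Samuelson (2007); see also Augias (2026). Revenue curves are used as in Bulow and Roberts (1989). Scaling down prices to replace lotteries appears in Chawla, Teng and Tzamos (2019).

Section 2 states the results and Section 3 applies them to digital and opaque goods. All proofs are in the Appendices.

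## 2. THE THEOREMS

The buyer's type $\theta\in\Theta=[\underline\theta,\bar\theta]$ has distribution $F$, with a continuous and strictly positive density $f$. I extend $F$ by $0$ and $1$ outside $\Theta$ and write $P:[0,1]\to\Theta$ for its inverse. The buyer's utility from quantity $q$ and payment $t$ is $\theta q-t$. A further term $v(q)$, common to all types, can be absorbed into prices and costs.

An *environment* consists of a compact interval $Q\subset\mathbb R$ and two lower semi-continuous functions $C,R:Q\to\mathbb R\cup\{+\infty\}$, with $R\not\equiv+\infty$ and
$$C\le R. \tag{2.1}$$
Here $C$ is the seller's cost and $R$ is the outside menu, which includes not buying when that is possible. Purchases are exclusive, so the reservation utility is
$$\hat U(\theta)=\max_{q\in Q}\ \theta q-R(q).$$
Condition (2.1) expresses the freedom to let the buyer go. If the technology is $C_0$, losing a customer amounts to reselling her an outside offer at zero margin, and we set $C=\min\{C_0,R\}$. Fixed costs, capacity blocks and indivisibilities are all allowed.

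A deterministic contract gives type $\theta$ a quantity $q(\theta)$ and utility $U(\theta)$. The best such contract, or *tariff*, earns
$$V(C)=\sup\int_\Theta\big(\theta q(\theta)-C(q(\theta))-U(\theta)\big)\,dF(\theta)\quad\text{s.t. } \dot U=q,\ \ q\text{ non-decreasing},\ \ U\ge\hat U. \tag{2.2}$$
A stochastic contract offers lotteries over quantities, and the buyer commits before the draw. She cares only about means, so the seller's cost becomes the convex envelope $\bar C$. Let
$$V^d=V(C),\qquad V^s=V(\bar C).$$
By (2.1), $0\le V^d\le V^s$. The object of study is
$$\rho(F)=\text{the least constant such that } V^s\le\rho(F)\,V^d\text{ in every environment.}$$

Call $F$ *regular* if the virtual value $\theta-(1-F)/f$ and the virtual cost $\theta+F/f$ are both non-decreasing. Equivalently, their mixture
$$J(\theta,\gamma)=\theta-\frac{\gamma-F(\theta)}{f(\theta)}$$
is non-decreasing in $\theta$ for every $\gamma\in[0,1]$. Log-concave densities are regular (Bagnoli and Bergstrom, 2005).

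The answers involve simple pricing problems. For distinct $c,d\in\Theta$, in either order, the *submarket* $(c,d)$ consists of the types between $c$ and $d$, with type $\theta$ valuing one unit at $|\theta-c|$. Its demand curve and monopoly revenue are
$$D_{cd}(x)=\Pr\big(|\theta-c|\ge x\ \big|\ \theta\text{ lies between }c\text{ and }d\big),\qquad r_{cd}=\max_{x\ge0}\,xD_{cd}(x).$$

**Heuristic Approach.** Suppose the seller has a single profitable product, which the types in a submarket value at $\alpha+|\theta-c|$, net of its cost and of their outside option. Suppose also that a lottery over this product and a very low quantity replicates their outside option, at a margin close to $\alpha$. She can then collect $\alpha$ from everyone and sell the sure product as an upgrade, for a total of about $\alpha+r_{cd}$.

Without lotteries she must choose one margin $\alpha+x$, and earns $(\alpha+x)D_{cd}(x)$. The choice $x=r_{cd}$ secures the share $D_{cd}(r_{cd})$ of the lottery profit. Under regularity, there is an $\alpha$ for which she can do no better.

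This reasoning says nothing about many products. The price cut that replaces one lottery attracts the buyers of other products, and such losses might compound. The first theorem shows that they do not.

**Main Results.** Define
$$\beta(F)=\inf_{c\ne d}\ D_{cd}(r_{cd}).$$

**Theorem 1.** *If $F$ is regular, then $\rho(F)=1/\beta(F)$.*

The guaranteed share is thus the smallest probability, across submarkets, that a buyer's value exceeds the monopoly revenue.

**Corollary 1.**

1. *If $F$ is uniform, then $\rho(F)=4/3$.*
2. *If $f$ is log-concave, then $\rho(F)\le e^{1/e}$.*
3. *If $F$ is regular, then $4/3\le\rho(F)\le2$.*

*The constants $e^{1/e}$ and $2$ are the suprema of $\rho$ over the respective classes.*

Without regularity, the relevant feature of demand is its inelasticity over many scales. In a submarket, call a price $x\in(0,|d-c|)$ *undominated* if no lower price earns more revenue. A *chain* is a sequence of undominated prices $x_1<\dots<x_n$ along which demand halves and revenue doubles:
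$$D_{cd}(x_{i+1})\le\tfrac12D_{cd}(x_i),\qquad x_{i+1}D_{cd}(x_{i+1})\ge2x_iD_{cd}(x_i).$$
Let $N(F)\ge1$ be the greatest length of a chain in any submarket.

**Theorem 2.** *For every $F$ with a continuous positive density on $\Theta$,*
$$\tfrac14N(F)\le\rho(F)\le270\,N(F).$$

I have not optimized these two constants. The lower bounds in both theorems use environments with only one profitable product. Hence a richer product line does not raise the worst-case gain under regularity, and raises it by at most a constant factor otherwise.

**Corollary 2.** *Let $\kappa=\max f/\min f$. Then $\rho(F)\le270\,(3+\log_2\kappa)$. For every $n\ge1$ there is an increasing density with $\kappa=1000^{n+2}$ and $\rho(F)\ge n/4$.*

The logarithmic order is therefore exact. An increasing density has a monotone hazard rate, so the usual one-sided assumption does not bound the gain.

**Relation with the Control Program.** Let $V^P$ be the value of (2.2) when $q$ is only required to be measurable. This is program $(\mathcal P)$ of Martimort and Stole (2022), with state $u=U-\hat U$ and surplus
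$$s(\theta,v)=f(\theta)\big(\theta q-C(q)-\hat U(\theta)\big),\qquad q=v+\hat U'(\theta).$$

**Proposition 1.** *If $F$ is regular, then $V^P=V^s$. Consequently $V^d\le V^P\le V^d/\beta(F)$, and the last constant cannot be improved.*

## 3. APPLICATIONS

### 3.1 Digital Goods

Consider the model in Section 3.1 of Martimort and Stole (2022). Let $\theta$ be the buyer's demand intercept, uniform on an interval of length one. Her utility is $\theta q-q^2/2-t$. A competitive fringe gives away a version whose intercept is lower by $\Delta\in(0,1)$. The seller pays $k\le\Delta$ to supply more than one unit. After absorbing $q^2/2$,
$$C(q)=\tfrac12q^2+k\mathbf 1_{q>1},\qquad R(q)=\tfrac12q^2+\Delta q,\qquad Q=[0,\bar Q],\quad \bar Q\ge\bar\theta .$$
Assume $\Delta<\underline\theta<1+\Delta<\bar\theta-\Delta$. Then the type who would buy exactly one unit from the fringe lies inside the region where participation binds when $k=0$.

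**Proposition 2.** *For all sufficiently small $k>0$,*
$$V^P=V^s=V^d+\tfrac12\big(3\sqrt2-4\big)k^{3/2}>V^d .$$
*The bunch at $q=1$ extends up to type $1+\Delta+(\sqrt2-1)\sqrt k$ in an optimal stochastic contract, and up to type $1+\Delta+(2-\sqrt2)\sqrt k$ in an optimal tariff.*

The schedule (3.11) in Proposition 3 of Martimort and Stole coincides with the *mean* quantities of this stochastic contract. For types whose outside quantity lies between $1+(\sqrt2-1)\sqrt k$ and $1+\sqrt{2k}$, the surplus is strictly below its envelope, so their contact condition (2.4) fails. The optimal tariff is their schedule with $2k$ in place of $k$. (These numbers refer to the manuscript version of their paper, which I have not compared with the printed one.)

Corollary 1 limits the discrepancy well beyond this example. With any number of capacity blocks of any sizes and costs, and any exclusive rival menu, a tariff earns at least three quarters of $V^P$.

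### 3.2 Opaque Goods

A seller offers products at the ends of the unit Hotelling line. A buyer at $x$ values them at $v-x$ and $v-(1-x)$. With $\theta=x-\frac12$, the products are $q=-1$ and $q=1$, and not buying is $q=0$.

Take $x$ uniform, zero costs and $v=3/4$. The best prices are $3/8$ and earn $9/32$. Selling an even lottery at $1/4$ and each product at $1/2$ earns $3/8$, which is one third more. Computations of this kind are familiar from the literature on opaque selling. Corollary 1 adds that this example is the worst case: with uniform types, no product line with utilities affine in $\theta$ yields a larger proportional gain.

Quadratic transport costs are covered as well. A product at location $z$ gives utility $v(z)-(\theta-z)^2-t$. Adding $\theta^2$ to every payoff turns it into the quantity $q=2z$. Not buying then yields $\theta^2$, which is generated by $R(q)=q^2/4$ on $2\Theta$. Thus, for any finite set of locations, qualities and costs, opaque selling raises profit by at most one third with uniform types, and by less than $45\%$ with a log-concave density.

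## APPENDIX A: ENVELOPES AND TARIFFS

**Gaps.** The envelope $\bar C$ is convex and lower semi-continuous, and $\bar C(q)$ is attained by a lottery on at most two points. If $\bar C(q)<C(q)$, then $\bar C$ is affine between these two points and equals $C$ at both. By lower semi-continuity there are nearest points $a<q<b$ at which $C=\bar C$. Thus $\{\bar C<C\}$ is a countable disjoint union of open intervals $(a,b)$, called *gaps*. On the closure of a gap $\bar C$ is affine, and $C=\bar C<\infty$ at its endpoints.

**Tariffs.** Given a feasible contract, let $G$ be the distribution function of $q(\theta)$ and set $T(z)=\max_\theta\{\theta z-U(\theta)\}$ for $z\in Q$. Then $T$ is convex, type $\theta$ pays $T(q(\theta))$, and participation gives $T\le R$. The maximum is attained at $\theta=P(G(z))$, so
$$T'(z)=P(G(z))\quad\text{a.e.} \tag{A1}$$
Conversely, suppose a distribution $G$ on $Q$ and a Lipschitz function $T\le R$ satisfy (A1). Then $q(\theta)=\inf\{z\in Q:G(z)\ge F(\theta)\}$ maximizes $\theta z-T(z)$. It defines a feasible contract with profit $\int(T-C)\,dG$.

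**Integration by parts.** Let $\mu$ be a probability measure on $Q$ with distribution function $\gamma$. For Lipschitz $\psi$,
$$\int\psi\,dG=\int\psi\,d\mu+\int_Q\psi'(z)\big(\gamma(z)-G(z)\big)\,dz. \tag{A2}$$

**Minimax.** I use the following case of Sion's (1958) theorem. A real function on a product of compact convex sets has a saddle point if it is concave and upper semi-continuous in the first argument, and convex and lower semi-continuous in the second.

**Reflection.** The change $(\theta,q)\mapsto(-\theta,-q)$ preserves the model, regularity, $\rho$, $\beta$ and $N$, and reverses the orientation of submarkets. It therefore suffices to treat $c<d$. For a given submarket I write $D=D_{cd}$, $r=r_{cd}$, $L=d-c$ and $w=F(d)-F(c)$.

## APPENDIX B: PROOF OF THEOREM 1

The plan is to take multipliers that certify the optimal tariff, convexify them, and use them to bound the profit from lotteries. For $\gamma\in[0,1]$ and $\sigma\in\mathbb R$, let
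$$H(\gamma,\sigma)=\max_{p\in\Theta}\ (p-\sigma)\big(\gamma-F(p)\big)\ \ge0 .$$
The function $x\mapsto(P(x)-\sigma)(\gamma-x)$ has the continuous derivative $\sigma-J(P(x),\gamma)$ on $[0,1]$. It is therefore concave when $F$ is regular.

Fix a continuous $\tilde R:Q\to\mathbb R$ that generates the same $\hat U$ as $R$. For a probability measure $\mu$ on $Q$ with distribution function $\gamma$, and a Lipschitz function $K$, define
$$\Phi(\mu,K)=\int(\tilde R-K)\,d\mu+\int_QH\big(\gamma(z),K'(z)\big)\,dz .$$

**Lemma B.1.** *For any cost function $C$ and any $K\le C$, we have $V(C)\le\Phi(\mu,K)$. A contract earns exactly $\Phi(\mu,K)$ if $K=C$ holds $G$-a.e., $T=\tilde R$ holds $\mu$-a.e., and $T'(z)$ attains $H(\gamma(z),K'(z))$ for a.e. $z$.*

*Proof.* By (A1) and (A2), the profit is at most
$$\int(T-K)\,dG=\int(T-K)\,d\mu+\int_Q(T'-K')\big(\gamma-F(T')\big)\,dz .$$
Since $T\le\tilde R$, both claims follow. ∎

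**Lemma B.2.** *If $F$ is regular, one can choose $\tilde R$, $\mu$ and $K$ such that $K\le\min\{C,\tilde R\}$ and $V^d=\Phi(\mu,K)$.*

*Proof.* Take $\Lambda$ strictly larger than $\max_\Theta|\theta|$ and $\max_{\Theta\times[0,1]}|J|$. Set
$$\tilde C(z)=\min_y\{C(y)+\Lambda|z-y|\},\qquad \tilde R(z)=\min_y\{R(y)+\Lambda|z-y|\}.$$
Both functions are Lipschitz, $\tilde C\le\min\{C,\tilde R\}$, and $\tilde R$ generates $\hat U$. On pairs of probability measures on $Q$, consider
$$\mathcal L(G,\mu)=\int\tilde R\,d\mu-\int\tilde C\,dG+\int_Q(\gamma-G)P(G)\,dz .$$
This function is weakly continuous, because weak convergence implies a.e. convergence of distribution functions. It is affine in $\mu$ and, by regularity, concave in $G$. Let $(G,\mu)$ be a saddle point.

Define $T$ by (A1) and $\min(\tilde R-T)=0$. By (A2), for every $\mu'$,
$$\mathcal L(G,\mu')=\int(T-\tilde C)\,dG+\int(\tilde R-T)\,d\mu' .$$
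Since $\mu$ minimizes this expression, $T=\tilde R$ holds $\mu$-a.e.

Define $K$ by $K'(z)=J(P(G(z)),\gamma(z))$ and $\min(\tilde C-K)=0$. By (A2), the derivative of $\mathcal L(\cdot,\mu)$ at $G$ toward $G'$ is $-\int(\tilde C-K)\,d(G'-G)$. It is non-positive for all $G'$, so $K=\tilde C$ holds $G$-a.e.

At a point $z$ with $K(z)=\tilde C(z)$, we also have $\tilde C(z)=C(z)$. Otherwise $\tilde C(z)=C(y)+\Lambda|z-y|$ for some $y\ne z$. As $|K'|\le\max|J|<\Lambda$, this would give $K(y)>C(y)$, a contradiction.

Finally, the concave function $x\mapsto(P(x)-K'(z))(\gamma(z)-x)$ has zero derivative at $x=G(z)$. So $T'(z)$ attains $H$. By Lemma B.1, the contract $(G,T)$ is optimal and earns $\Phi(\mu,K)$. ∎

The next inequality produces the constant.

**Lemma B.3.** *For all $\gamma\in[0,1]$ and $c,\sigma\in\mathbb R$,*
$$\beta(F)\Big[H(\gamma,c)+\big(\gamma-F(c)\big)(c-\sigma)\Big]\le H(\gamma,\sigma).$$

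*Proof.* Let $d=P(\gamma)$. By reflection, assume $c\le d$. Put $c_0=\max\{c,\underline\theta\}$ and $w=\gamma-F(c)=F(d)-F(c_0)$. The maximum defining $H(\gamma,c)$ is attained at some $p\in[c_0,d]$, because the maximand is non-positive elsewhere and zero at $d$. If $w=0$, the bracket vanishes. So let $w>0$.

Suppose $\sigma\ge c$. Since $w\ge\gamma-F(p)$, the bracket is at most
$$(p-c)(\gamma-F(p))-(\sigma-c)(\gamma-F(p))=(p-\sigma)(\gamma-F(p))\le H(\gamma,\sigma).$$
As $0\le\beta(F)\le1$, this is enough.

Suppose $\sigma<c$, and consider the submarket $(c_0,d)$. We have $H(\gamma,c)\le w(c_0-c+r)$, so the bracket is at most $w(c_0+r-\sigma)$. The price $c_0+r$ shows that $H(\gamma,\sigma)\ge w(c_0+r-\sigma)D(r)$. Finally, $D(r)\ge\beta(F)$. ∎

**Upper Bound.** Take $\tilde R,\mu,K$ from Lemma B.2, and let $\bar K$ be the convex envelope of $K$. It is Lipschitz, agrees with $K$ at both ends of $Q$, and satisfies $\bar K\le\bar C$. Write $\sigma=K'$ and $c=\bar K'$. Integration by parts gives
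$$\int(K-\bar K)\,d\mu=\int_Q\gamma\,(c-\sigma)\,dz .$$
On each component of $\{K>\bar K\}$, the slope $c$ is constant and $\int(c-\sigma)\,dz=0$. Elsewhere $c=\sigma$ a.e. Hence $\int_QF(c)(c-\sigma)\,dz=0$. Lemma B.1, applied to the cost $\bar C$, now yields
$$V^s\le\Phi(\mu,\bar K)=\int(\tilde R-K)\,d\mu+\int_Q\Big[H(\gamma,c)+\big(\gamma-F(c)\big)(c-\sigma)\Big]dz .$$
The first integral is non-negative because $K\le\tilde R$. By Lemma B.3,
$$\beta(F)\,V^s\le\int(\tilde R-K)\,d\mu+\int_QH(\gamma,\sigma)\,dz=V^d .$$

**Lower Bound.** Fix a submarket with $c<d$, and let $\gamma=F(d)$. A monopoly price $x^*$ is interior, so $J(c+x^*,\gamma)=c$. Since $r\le x^*$, regularity gives
$$\alpha:=c-J(c+r,\gamma)\ge0 .$$
By concavity in quantiles, $x=r$ maximizes $(\alpha+x)D(x)$ on $[0,L]$.

For $M>1$, take $Q=[-M,M]$ and
$$R(-M)=-Mc,\qquad R(0)=0,\qquad R(M)=Md,$$
with $R=+\infty$ elsewhere. Let $C=R$, except that $C(1)=c-\alpha$. Then $\hat U(\theta)=\max\{0,M(c-\theta),M(\theta-d)\}$.

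In a deterministic contract, only $q=1$ can carry a positive margin, and all its buyers pay the same price $p$. They satisfy $\theta-p\ge\hat U(\theta)$. If $p>c-\alpha$, they therefore have $\theta\ge p$ and lie within $O(1/M)$ of $[c,d]$, uniformly in $p$. Hence
$$V^d\le w(\alpha+r)D(r)+O(1/M).$$

The lottery on $\{-M,1\}$ with mean zero costs $-\alpha M/(M+1)$. Offer it at price zero, offer $q=1$ at price $c+x^*$, and offer $\pm M$ at cost. All margins are non-negative. Types in $(c,c+x^*)$ take the lottery and types in $(c+x^*,d)$ take $q=1$. So
$$V^s\ge w\Big(\frac{M}{M+1}\,\alpha+r\Big).$$
Letting $M\to\infty$ gives $\rho(F)\ge1/D(r)$. The submarket was arbitrary, which completes the proof. ∎

**Proof of Corollary 1.** For uniform $F$, every submarket has $r=L/4$ and $D(r)=3/4$. For any $F$, short submarkets are asymptotically uniform, so $\beta(F)\le3/4$.

If $f$ is log-concave, so is $D$ (Bagnoli and Bergstrom, 2005). Write $D(x^*)=e^{-\lambda}$, so that $r/x^*=e^{-\lambda}\le1$. Since $D(0)=1$,
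$$D(r)\ge D(x^*)^{r/x^*}=\exp(-\lambda e^{-\lambda})\ge e^{-1/e}.$$

If $F$ is regular, revenue $yD^{-1}(y)$ is a non-negative concave function of sales $y\in[0,1]$, with maximum $r$. Its value at $y=1/2$ is therefore at least $r/2$. This means $D^{-1}(1/2)\ge r$, that is, $D(r)\ge1/2$.

For sharpness, take $\Theta=[0,L]$, $c=0$, $d=L$, and let $L\to\infty$. If $f\propto e^{-\theta}$, then $D$ increases uniformly to $e^{-x}$, so $r\to1/e$ and $D(r)\to e^{-1/e}$.

If $f\propto(1+\theta)^{-2}$, then $P(x)=x/(A-x)$ with $A=1+1/L$. Here $xP(x)$ is convex and $(1-x)P(x)=x-(A-1)P(x)$ is concave, so $F$ is regular. Now $D$ increases uniformly to $1/(1+x)$, so $r\to1$ and $D(r)\to1/2$. ∎

## APPENDIX C: PROOF OF THEOREM 2

Write $N=N(F)$; it is finite by the proof of Corollary 2 below. In a given submarket, let $X=\theta-c$ and $\phi(x)=xD(x)$.

**Lemma C.1.** *Let $h$ be concave, non-decreasing and Lipschitz on $[0,L]$, with $h(0)\ge0$. Then*
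$$\mathbb E\big[h(X)-Xh'(X)\big]\le(1+4N)Z,\qquad\text{where } Z=\max_x h(x)D(x).$$

*Proof.* There is a finite measure $\nu$ on $(0,L]$ with $h(x)=h(0)+\int\min\{x,t\}\,\nu(dt)$. The expectation equals $h(0)+\int\phi\,d\nu$, and $h(0)\le Z$.

The undominated prices, together with $0$, form a closed set. Move each $t$ to the largest undominated price not exceeding it. This weakly lowers $h$ and weakly raises $\int\phi\,d\nu$. So we may assume that $\nu$ is concentrated on undominated prices. For every $x$, the inequality $h(x)D(x)\le Z$ implies
$$D(x)\int_{(0,x]}t\,\nu(dt)\le Z,\qquad \phi(x)\,\nu([x,L])\le Z. \tag{C1}$$

Let $x_1$ be the largest undominated price. Given $x_i$, let $x_{i+1}$ be the largest undominated price $x$ with $D(x)\ge2D(x_i)$ and $\phi(x)\le\phi(x_i)/2$. If there is none, set $x_{i+1}=0$ and stop. The positive $x_i$ form a chain in reverse order, so there are at most $N$ of them.

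Every undominated $t\in(x_{i+1},x_i]$ satisfies $D(t)<2D(x_i)$ or $\phi(t)>\phi(x_i)/2$. Prices of the first kind contribute at most $2Z$ to $\int\phi\,d\nu$, by the first part of (C1) at $x_i$. If there are prices of the second kind, let $\tau$ be their infimum. They satisfy $\phi(t)\le\phi(x_i)\le2\phi(\tau)$, so they contribute at most $2Z$, by the second part of (C1) at $\tau$. Summing over $i$ gives $\int\phi\,d\nu\le4NZ$. ∎

**Upper Bound.** Take any feasible contract for the cost $\bar C$, and replace its tariff $T$ by $\max\{T,\bar C\}\le R$. Types with non-negative margins keep their choices, and the others now pay non-negative margins, so profit does not fall. Let $T,q,U$ refer to the new contract. Where $\bar C$ is finite, put
$$m(z)=T(z)-\bar C(z)\ge0,\qquad y(\theta,z)=\theta z-\bar C(z)-U(\theta).$$
The function $y$ is concave in each argument. Moreover $y(\theta,z)\le m(z)$, with equality at $z=q(\theta)$. The profit to be approximated is $\int m(q(\theta))\,dF$.

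For a gap $g=(a,b)$, let $\Theta_g$ be the interval of types with $q(\theta)\in g$. Consider only gaps with $F(\Theta_g)>0$. Define
$$Y_g(\theta)=\max\{y(\theta,a),y(\theta,b)\},\qquad \pi_g=\max_{\ell\ge0}\ \ell\,F\{\theta\in\Theta_g:Y_g(\theta)\ge\ell\}.$$
Since $y(\theta,\cdot)$ is affine on $[a,b]$, we have $Y_g(\theta)\ge m(q(\theta))$ on $\Theta_g$. We can therefore choose a maximizer $\ell_g$ with
$$\ell_g\ge\inf_{[a,b]}m. \tag{C2}$$

*Step 1: one gap.* Let $c_g$ be the slope of $\bar C$ on $g$. Suppose the part of $\Theta_g$ above $c_g$ has endpoints $c<d$, and set $h(x)=y(c+x,b)$. This function is concave and Lipschitz, with $h'(x)=b-q(c+x)\ge0$ a.e. For a.e. $\theta=c+x$ in this part,
$$0\le m(q(\theta))=h(x)-(\theta-c_g)h'(x)\le h(x)-xh'(x).$$
In particular $h(0)\ge0$, by continuity. All types in $(c+x,d)$ have $Y_g\ge h(x)$, so $w\,h(x)D(x)\le\pi_g$. By Lemma C.1, this part contributes at most $(1+4N)\pi_g$ to profit. The part below $c_g$ is handled by reflection. Thus
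$$\int_{\Theta_g}m(q(\theta))\,dF\le2(1+4N)\,\pi_g. \tag{C3}$$

*Step 2: all gaps together.* Fix a finite family $\mathcal G$ of gaps, and activate each independently with probability $1/3$. For each realization, post the deterministic menu consisting of:

- (a) the outside offers, at their prices $R$;
- (b) every $z$ with $C(z)=\bar C(z)<\infty$, at margin $m(z)/2$;
- (c) both endpoints of each active gap $g$, at margin $\ell_g/2$.

All margins are non-negative, and (a) ensures participation. The lowest price of $z$ is lower semi-continuous, so every type has a best choice.

Assign the target $\ell=m(q(\theta))$ to a type whose $q(\theta)$ lies in no gap. Assign the target $\ell=\ell_g$ to a type $\theta\in\Theta_g$ with $g\in\mathcal G$ and $Y_g(\theta)\ge\ell_g$. Fix a type with a target $\ell>0$, and let
$$I=\{z:y(\theta,z)\ge\ell/2\}.$$
By concavity $I$ is an interval, and $m\ge\ell/2$ on $I$. Since gaps are disjoint intervals, *at most two gaps have exactly one endpoint in $I$*.

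Consider the event that the type's own gap, if she has one, is active, and that every other gap with exactly one endpoint in $I$ is inactive. Its probability is at least $\frac13(\frac23)^2=\frac4{27}$.

On this event, some offer gives her at least $U(\theta)+\ell/2$. Offers of kind (a) give at most $\hat U(\theta)\le U(\theta)$. So she selects an offer of kind (b) or (c). Its margin is non-negative, so its quantity $z$ lies in $I$. There are three cases.

- The offer is of kind (b). Its margin is $m(z)/2\ge\ell/4$.
- It comes from her own gap. Its margin is $\ell/2$.
- It comes from another active gap. Both endpoints of that gap then lie in $I$, and (C2) shows that the margin is at least $\ell/4$.

Her expected margin is therefore at least $\ell/27$. No realized menu earns more than $V^d$. Integrating over types and enlarging $\mathcal G$ gives
$$27\,V^d\ge\int_{\{q(\theta)\text{ in no gap}\}}m(q(\theta))\,dF+\sum_g\pi_g .$$
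With (C3), this yields $V^s\le54(1+4N)V^d\le270\,N\,V^d$.

**Lower Bound.** Take a chain $x_1<\dots<x_n$ in a submarket with $c<d$. Put $D_i=D(x_i)$, $\phi_i=\phi(x_i)$, $x_0=0$, $x_{n+1}=L$, and
$$h(x)=\sum_{i=1}^n\frac{\min\{x,x_i\}}{\phi_i},\qquad x\in\mathbb R .$$
For $x\in[x_j,x_{j+1}]$,
$$h(x)D(x)=\sum_{i\le j}\frac{D(x)}{D_i}+\sum_{i>j}\frac{\phi(x)}{\phi_i}\le2+2. \tag{C4}$$
Both sums are bounded by geometric series; the second uses that $x_{j+1}$ is undominated.

Let the outside menu contain, for $j=0,\dots,n$, the offers
$$q_j=-\sum_{i>j}\frac1{\phi_i},\qquad R(q_j)=cq_j+\sum_{i\le j}\frac1{D_i},$$
together with a quantity $M>0$ at price $Md+h(L)$. Take $Q=[q_0,M]$. Then
$$\hat U(\theta)=\max\{-h(\theta-c),\ M(\theta-d)-h(L)\}.$$
Let $C=R$, except that $C(0)=0$ at the quantity $q_n=0$.

A lottery on $\{q_0,0\}$ with mean $q_j$ costs $cq_j$. Let the seller match every outside offer, using these lotteries for the $q_j$. A type with $\theta-c\in(x_j,x_{j+1})$ chooses $q_j$ and pays the margin $\sum_{i\le j}1/D_i$. No margin is negative, so $V^s\ge wn$.

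In a deterministic contract only $q=0$ can carry a positive margin, say $\ell$. Its buyers satisfy $\ell\le h(\theta-c)\le h(L)$ and $\theta\le d+h(L)/M$. By (C4), $V^d\le4w+O(1/M)$. Letting $M\to\infty$ gives $\rho(F)\ge n/4$. ∎

**Proof of Corollary 2.** In a chain of length $n\ge2$, prices at least quadruple at each step, so $x_{n-1}\le L/4$. Hence
$$\frac3{4\kappa}\le D(x_{n-1})\le2^{-(n-2)},$$
which gives $N\le3+\log_2\kappa$.

Conversely, take $f\propto(1+\theta)^{-3/2}$ on $[0,L]$ with $L=100^{n+2}-1$, so that $\kappa=1000^{n+2}$. In the submarket $(0,L)$, demand is proportional to $(1+x)^{-1/2}-10^{-n-2}$, and revenue is concave. Along $x_i=100^i-1$, $i=1,\dots,n+1$, demand falls at each step by a factor of at least $10$, and revenue rises by a factor of at least $9$. By concavity, $x_1,\dots,x_n$ are undominated. So $N\ge n$, and the reflected density is increasing. ∎

## APPENDIX D: PROOFS OF THE PROPOSITIONS

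**Proof of Proposition 1.** To see that $V^P\ge V^s$, take a contract for $\bar C$ with finite profit, fix $\varepsilon>0$, and enumerate the gaps $g_1,g_2,\dots$. Cut each $\Theta_{g_i}$ into short cells. In each cell, replace $q$ by a function that takes only the two endpoint values of $g_i$ and has the same Lebesgue integral.

On these values $C=\bar C$, and $\bar C$ is affine on the gap. With short enough cells, $U$ moves by at most $\varepsilon$, and the surplus on $\Theta_{g_i}$ moves by at most $2^{-i}\varepsilon$. Raising $U$ by $\varepsilon$ restores participation. The total loss is at most $3\varepsilon$.

For the converse, it suffices to show that monotonicity can be dropped at no gain when the cost is $\bar C$. Adding $\varepsilon q^2$ to the cost changes both values by $O(\varepsilon)$, so assume that $\bar C$ is strictly convex. For a measurable $q$, choose the constant in $U$ so that $\min(U-\hat U)=0$. Integrating by parts, the profit is the minimum of
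$$\int\big[J(\theta,\gamma(\theta))\,q(\theta)-\bar C(q(\theta))\big]dF-\int\hat U\,d\nu \tag{D1}$$
over probability measures $\nu$ on $\Theta$, where $\gamma$ is the distribution function of $\nu$. The minimizers are the measures carried by $\{U=\hat U\}$.

Every pointwise maximizer of the bracket lies in the compact interval on which $\bar C\le\min\bar C+|Q|\max|J|$. Restrict $q$ to take values there, with the weak $L^2$ topology. Then (D1) has a saddle point $(q,\nu)$. This $q$ maximizes the bracket a.e., so it is optimal among all measurable allocations.

On an open interval where $U>\hat U$, the function $\gamma$ is constant. By regularity $q$ is non-decreasing there, so $U$ is convex there. At an interior point where $U=\hat U$, a supporting line of $\hat U$ also supports $U$. Thus the continuous function $U$ has a local supporting line from below at every interior point, and is therefore convex. So $q$ is a.e. non-decreasing and $V^P\le V^s$. The remaining claim is Theorem 1. ∎

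**Proof of Proposition 2.** I verify the equality conditions of Lemma B.1 with $\tilde R=R$. For this distribution, $H(\gamma,K')$ is attained at $(K'+\gamma+\underline\theta)/2$, truncated to $\Theta$.

For $k=0$, take $K=q^2/2$. Let $\gamma_0(q)=q+2\Delta-\underline\theta$ on $[\underline\theta-\Delta,\bar\theta-2\Delta]$, with $\gamma_0=0$ below this interval and $\gamma_0=1$ above it. The resulting marginal price is non-decreasing, and equals $R'=q+\Delta$ on the interval. It is at least $R'$ below the interval and at most $R'$ above it. Setting $T=R$ on the interval satisfies all the conditions. By assumption, $q=1$ is interior to the interval.

For small $k>0$, write $q=1+z$. Given $b>0$, put $a=-\sqrt2\,b$ and $s=2b-a$. Modify the derivatives and the multiplier as follows, leaving them unchanged elsewhere and leaving $T$ and $K$ unchanged for $z\le a$.

| Range of $z$ | $T'-1-\Delta$ | $K'-1$ | $\gamma-\gamma_0(1)$ |
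|---|---|---|---|
| $[a,0)$ | $(z+a)/2$ | $z$ | $a$ |
| $[0,b)$ | $b$ | $s$ | $a$ |
| $[b,s)$, stochastic case only | $z$ | $s$ | $2z-s$ |

In every row $2T'=K'+\gamma+\underline\theta$, and both $T'$ and $\gamma$ remain non-decreasing. The difference $T-R$ falls by $a^2/4$ on $[a,0]$ and rises by $b^2/2=a^2/4$ on $[0,b]$. So $T\le R$, with equality on the support of $\mu$.

In the deterministic case, take $b=(2-\sqrt2)\sqrt k$. On $[0,b]$, the difference $K-q^2/2$ rises from $0$ to $sb-b^2/2=k$. Hence $K\le C$, with equality except for $z\in(0,b)$. No such quantity is sold, because $T'$ is constant there. The tariff is optimal.

In the stochastic case, take $b=(\sqrt2-1)\sqrt k$. Then $s=\sqrt{2k}$ and $K=\bar C$, so the contract is optimal for $\bar C$. Type $1+\Delta+z$ with $z\in(b,s)$ receives $1+s$ with probability $z/s$, and one unit otherwise.

In both cases the bunch at $q=1$ ends at type $1+\Delta+b$. The probability of supplying more than one unit is $\bar\theta-1-\Delta$ minus
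$$(2-\sqrt2)\sqrt k\quad\text{(deterministic)},\qquad b+\frac{(s-b)^2}{2s}=\Big(\frac{5\sqrt2}{4}-1\Big)\sqrt k\quad\text{(stochastic)}.$$
Both values are maxima of affine functions of $k$. By the envelope theorem, their derivatives in $k$ are minus these probabilities. The values coincide at $k=0$, so
$$V^s-V^d=\int_0^k\Big(\frac{9\sqrt2}{4}-3\Big)\sqrt{k'}\,dk'=\frac{3\sqrt2-4}{2}\,k^{3/2}.$$
The equality $V^P=V^s$ follows from Proposition 1. ∎
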